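# GENERIC ZERO ENTROPY FOR AUTONOMOUS MULTIOBJECTIVE FRACTIONAL VARIATIONAL PROBLEMS WITH TONELLI INTEGRANDS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** An autonomous multiobjective fractional variational problem (FVP) on a closed manifold is considered. The numerators are Tonelli Lagrangians of quadratic growth, and the denominators are positive functions of the position. The constraints are integral inequalities, convex in the velocity and satisfying Slater's condition. No invexity is assumed. We prove that, after a generic $C^\infty$ potential is added to the numerators, the size of the whole efficient set at any fixed resolution grows subexponentially with the horizon, and every efficient solution of the long-run problem has zero entropy. By duality, this follows from a theorem on Lagrangian systems: in any smooth finite-dimensional family of autonomous Tonelli Lagrangians, one generic potential makes the topological entropy of all the Aubry sets vanish simultaneously.

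## 1. Introduction

Duality theorems for multiobjective fractional variational problems attach a Lagrangian $\tau^T(f-vg)+\mu^Th$ to each efficient solution. In [1] this is done through a parametric equivalence and a Mond–Weir type dual, under generalized invexity. Such theorems do not describe the efficient solutions. Without invexity, these can be as complicated over a long horizon as the orbits of an arbitrary flow. We ask whether such complexity can survive a perturbation of the data anywhere on the efficient set.

For one Lagrangian, Mañé [11] proved that adding a generic potential makes the minimizing measure unique, and conjectured that this measure is then periodic. Several objectives require control of every member of a family of Lagrangians, including the exceptional members. The closest result is due to Bernard and Contreras [3]. For a generic potential, each member of a $d$-dimensional convex family has at most $d+1$ ergodic minimizing measures. Their theorem does not restrict the entropy of these measures.

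Low complexity of optimal measures has been proved under expansion or hyperbolicity. Morris [13] obtained generic zero entropy for Hölder functions on subshifts of finite type. Contreras obtained generic periodicity for expanding maps [5] and, in the $C^2$ topology, for hyperbolic Mañé sets [6]. Gao and Shen [9] obtained zero entropy for analytic functions, not cohomologous to constants, over analytic expanding circle maps.

In this paper, we prove that for a $C^\infty$-generic potential all the Aubry sets of a smooth finite-dimensional family of autonomous Tonelli Lagrangians on a closed manifold have zero topological entropy (Theorem 4). There is no hyperbolicity assumption and no restriction on the dimension. For a prevalent potential, the number of distinguishable orbits of length $T$ in each Aubry set is at most $\exp(C\sqrt T\log T)$. We do not know of an earlier proof of generic zero entropy in this generality, even for a single Lagrangian.

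Theorem 5 transfers the zero entropy conclusion to the efficient and nearly efficient solutions of (FVP), under assumptions I–III of Section 2. Three examples show that genericity is needed, that zero entropy cannot be improved to periodicity, and that the integral constraints cannot be replaced by arbitrary pointwise constraints.

The duality theorems in Section 3 are routine consequences of the parametric method of [1] and weak KAM theory. The new argument is in Section 4. Positive entropy would force many geometrically different arcs with almost the same end points to have almost the same action, and a random potential excludes this. The estimate of near ties adapts the "winner gap" idea from smoothed analysis of discrete optimization ([2], [14]). Random series were used to prove prevalence in ergodic optimization in [4].

## 2. Notations and Preliminaries

For vectors, $v\leqq v'$ and $v<v'$ mean that the corresponding inequality holds in every component.

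Let $M$ be a compact connected smooth Riemannian manifold without boundary, of dimension $n$. The case $M=\mathbb R^n/\mathbb Z^n$ corresponds to periodic state variables. Points of $TM$ are written $(x,w)$. An *arc* is an absolutely continuous curve with square integrable velocity. A *loop* is a closed Lipschitz curve of any positive duration.

A smooth function $L:TM\to\mathbb R$ is a *Tonelli Lagrangian* if $L_{ww}$ is positive definite and $L(x,w)/|w|\to\infty$ uniformly as $|w|\to\infty$. A *potential* is an element of $C^\infty(M)$.

Let $f:TM\to\mathbb R^p$, $g:M\to\mathbb R^p$ and $h:TM\to\mathbb R^m$ be smooth, where $m=0$ is allowed. Consider the following problem:

$$
\begin{aligned}
\text{(FVP)}\qquad&\text{Minimize}&&\Phi(x)=\left(\frac{\int_0^Tf^1(x,\dot x)\,dt}{\int_0^Tg^1(x)\,dt},\dots,\frac{\int_0^Tf^p(x,\dot x)\,dt}{\int_0^Tg^p(x)\,dt}\right)\\
&\text{subject to}&&x(0)=\alpha,\quad x(T)=\beta,\quad \int_0^Th(x,\dot x)\,dt\leqq0.
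\end{aligned}
$$

We assume that, for some constants $a,b>0$:

I. Each $f^i$ is Tonelli, $a|w|^2-b\le f^i\le b(1+|w|^2)$, and $g^i>0$.

II. Each $h^j$ is convex in $w$, and $h^j\le b(1+|w|^2)$.

III. (Slater's condition) Some loop satisfies $\int h\,dt<0$.

Convexity and compactness give $h^j\ge-C(1+|w|)$. Assumptions I–III persist when a potential is added to the $f^i$.

**Definition 1.** A feasible arc $x$ is *efficient* if no feasible $y$ satisfies $\Phi(y)\leqq\Phi(x)$ and $\Phi(y)\ne\Phi(x)$. For $\varepsilon\ge0$, it is *$\varepsilon$-efficient* if no feasible $y$ satisfies $\Phi_i(y)<\Phi_i(x)-\varepsilon$ for all $i$. When $\varepsilon=0$ we say *weakly efficient*.

Let $E(T,\varepsilon)$ denote the set of all $\varepsilon$-efficient arcs on $[0,T]$, for all choices of $\alpha,\beta$. It contains every efficient arc.

**Definition 2.** For a set $S$ of arcs on a common interval, $N(S,r)$ is the least number of sets of diameter at most $r$, in the uniform distance, that cover $S$.

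**Definition 3** ([10]). A Borel set $\mathcal P\subset C^\infty(M)$ is *prevalent* if there is a random potential $W$, with values in a compact set, such that for every $V_0\in C^\infty(M)$ we have $V_0+W\in\mathcal P$ almost surely.

A probability measure $\nu$ on $TM$ is *closed* if it has finite second moment and $\int d\varphi(x)w\,d\nu=0$ for every $\varphi\in C^1(M)$. The time average along a loop is a closed measure. The long-run form of (FVP) is

$$
\text{(LFVP)}\qquad\text{Minimize }\ \Phi(\nu)=\left(\frac{\int f^i\,d\nu}{\int g^i\,d\nu}\right)_{i=1}^p\quad\text{subject to }\ \nu\text{ closed},\quad\int h\,d\nu\leqq0.
$$

Efficiency and weak efficiency are defined as before.

**Remark 1.** A sequence of closed measures with bounded second moments has a subsequence converging weakly to a closed measure. Along it, integrals of continuous functions of at most linear growth in $w$ converge. Integrals of continuous functions bounded below by $-C(1+|w|)$ are lower semicontinuous.

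For a Tonelli Lagrangian $L$, let $-c(L)$ be the infimum of the time averages of $L$ over all loops. We use the following known facts.

**Lemma 1** ([7], [11], [12]). *There are a function $\varphi_L\in C^1(M)$ and a nonempty compact set $\mathcal A(L)\subset TM$, called the Aubry set and invariant under the Euler–Lagrange flow, such that:*

I. *$\mathcal A(L)$ is the graph of a Lipschitz vector field over a compact subset of $M$.*

II. *The function $e_L(x,w)=L(x,w)+c(L)-d\varphi_L(x)w$ is nonnegative and vanishes exactly on $\mathcal A(L)$.*

III. *Every closed measure concentrated on $\mathcal A(L)$ is invariant under the Euler–Lagrange flow.*

Extend the vector field in I to a Lipschitz vector field on $M$. Its flow $\psi_t$ satisfies, for some $\Lambda\ge1$,

$$\operatorname{dist}(\psi_tx,\psi_ty)\le\Lambda e^{\Lambda t}\operatorname{dist}(x,y),\qquad t\ge0.\tag{1}$$

Let $O_T(L)$ be the set of projections to $M$ of the orbit segments in $\mathcal A(L)$ parametrized by $[0,T]$. These are orbit segments of $\psi_t$. The topological entropy of the Aubry set is

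$$\operatorname{ent}(L)=\sup_{r>0}\ \lim_{T\to\infty}\frac1T\log N(O_T(L),r).\tag{2}$$

The limit exists because $\log N(O_T(L),r)$ is nondecreasing and subadditive in $T$.

Write $f-vg=(f^i-v_ig^i)_{i=1}^p$ and

$$L_{\tau,v,\mu}=\tau^T(f-vg)+\mu^Th.$$

We use the following dual problem:

$$
\begin{aligned}
\text{(FVD)}\qquad&\text{Maximize}&&v=(v_1,\dots,v_p)\\
&\text{subject to}&&L_{\tau,v,\mu}(x,w)\ge d\varphi(x)w\quad\text{on }TM,\\
&&&\tau\geqq0,\quad\textstyle\sum_i\tau_i=1,\quad\mu\geqq0,\quad\varphi\in C^1(M).
\end{aligned}
$$

For such $\tau$ and $\mu$, the function $L_{\tau,v,\mu}$ is Tonelli and is bounded below by $\frac a2|w|^2-C$.

## 3. Duality Theorems

In this section, we place all weakly efficient solutions of (LFVP) in the Aubry sets of one finite-dimensional family.

**Lemma 2.** *Let $v\in\mathbb R^p$. Suppose that no loop satisfies both $\int(f-vg)\,dt<0$ and $\int h\,dt<0$. Then there are $\tau\geqq0$ with $\sum_i\tau_i=1$ and $\mu\geqq0$ such that $L=L_{\tau,v,\mu}$ has $c(L)\le0$. In particular, $(\tau,v,\mu,\varphi_L)$ is feasible for (FVD).*

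**Proof.** Consider the closure of the set of time averages of $(f-vg,h)$ over loops. It is convex, since two loops can be traversed many times and joined by fixed paths. By hypothesis it misses the open negative orthant.

Separation gives a nonzero $(\tau,\mu)\geqq0$ such that $L_{\tau,v,\mu}$ has nonnegative integral over every loop. Slater's condition excludes $\tau=0$, so we may normalize $\sum_i\tau_i=1$. Then $c(L)\le0$, and Lemma 1 gives dual feasibility. □

**Theorem 1 (Weak Duality).** *If $\nu$ is feasible for (LFVP) and $(\tau,v,\mu,\varphi)$ is feasible for (FVD), then $\Phi(\nu)<v$ cannot hold.*

**Proof.** Otherwise $\int L_{\tau,v,\mu}\,d\nu<0=\int d\varphi(x)w\,d\nu$, contrary to the dual constraint. □

**Theorem 2 (Strong Duality).** *Let $\nu$ be weakly efficient for (LFVP), and put $v=\Phi(\nu)$. Then (FVD) has a weakly efficient solution $(\tau,v,\mu,\varphi)$ such that $\nu$ is an invariant measure on $\mathcal A(L_{\tau,v,\mu})$.*

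**Proof.** Loops define closed measures, so the hypothesis of Lemma 2 holds. For the resulting $L$,

$$0\le\int e_L\,d\nu=\mu^T\int h\,d\nu+c(L)\le0.$$

By Lemma 1, $\nu$ is concentrated on $\mathcal A(L)$ and is invariant. The dual solution is weakly efficient by Theorem 1. □

**Theorem 3 (Converse Duality).** *If $(\tau,v,\mu,\varphi)$ is weakly efficient for (FVD), then (LFVP) has a weakly efficient solution $\nu$ with $\Phi(\nu)\leqq v$.*

**Proof.** No vector $v+j^{-1}(1,\dots,1)$, $j\ge1$, is a feasible dual value. Lemma 2 therefore provides feasible measures $\nu_j$ with $\Phi(\nu_j)<v+j^{-1}(1,\dots,1)$. Their second moments are bounded by assumption I. By Remark 1, a limit $\nu$ is feasible and satisfies $\Phi(\nu)\leqq v$. It is weakly efficient by Theorem 1. □

## 4. Entropy Theorems

In this section, we prove the main results. A point is called an *$\eta$-minimizer* of a function if its value is strictly less than the infimum plus $\eta$.

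**Lemma 3.** *Let $\Gamma$ be a set, let $A:\Gamma\to\mathbb R$ be bounded, and let $B:\Gamma\to[0,T]^K$. Let $0<s\le1\le T$ and $\eta>0$. Let $D$ be the set of $\lambda\in\mathbb R^K$ for which $A+\lambda\cdot B$ has $\eta$-minimizers $\gamma_0,\dots,\gamma_K$ satisfying*

$$\max_{1\le j\le K}\big|\xi\cdot(B(\gamma_j)-B(\gamma_0))\big|\ge s|\xi|\qquad\text{for all }\xi\in\mathbb R^K.\tag{3}$$

*Then the outer Lebesgue measure of $D$ is at most*

$$C_K\,(T/s)^{K(K+1)}(\eta/s)^K,$$

*where $C_K$ depends only on $K$.*

**Proof.** Partition $[0,T]^K$ into at most $C(T/s)^K$ cells of diameter at most $s/2$, with $C$ depending only on $K$. For each $\lambda\in D$, choose $\gamma_0,\dots,\gamma_K$ as in the statement, and label $\lambda$ by the list of cells containing the $B(\gamma_j)$. There are at most $C^{K+1}(T/s)^{K(K+1)}$ labels.

Suppose that $\lambda$ and $\lambda'$ have the same label, with chosen points $\gamma_j$ and $\gamma_j'$. For all $i,j$,

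$$
\begin{aligned}
A(\gamma_i)+\lambda\cdot B(\gamma_i)&<A(\gamma_j')+\lambda\cdot B(\gamma_j')+\eta,\\
A(\gamma_j')+\lambda'\cdot B(\gamma_j')&<A(\gamma_i)+\lambda'\cdot B(\gamma_i)+\eta.
\end{aligned}
$$

Adding these and using $|B(\gamma_j')-B(\gamma_j)|\le s/2$, we get

$$(\lambda-\lambda')\cdot(B(\gamma_i)-B(\gamma_j))\le2\eta+\tfrac s2|\lambda-\lambda'|\qquad\text{for all }i,j.$$

By (3), $|\lambda-\lambda'|\le4\eta/s$. Thus the points with a given label lie in a ball of radius $4\eta/s$. □

**Theorem 4 (Zero Entropy in Families).** *Let $(\theta,x,w)\mapsto L_\theta(x,w)$ be smooth on $\mathbb R^d\times TM$, and let $\Theta$ be the set of $\theta$ for which $L_\theta$ is Tonelli. There are prevalent sets $\mathcal P\subset\mathcal G\subset C^\infty(M)$, with $\mathcal G$ a dense $G_\delta$, such that:*

I. *If $V\in\mathcal G$, then $\operatorname{ent}(L_\theta+V)=0$ for every $\theta\in\Theta$.*

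II. *If $V\in\mathcal P$ and $\theta\in\Theta$, there is $C=C(V,\theta)$ such that, for all large $T$,*

$$N\big(O_T(L_\theta+V),\,T^{-1/2}\big)\le\exp\big(C\sqrt T\log T\big).$$

**Proof.** Put $K=2n+d+1$. For each large integer $k$, define

$$T_k=k^2,\qquad\rho_k=2^{-k},\qquad\sigma_k=k^{-k},\qquad\delta_k=\sigma_k^{K+1}.$$

*Step 1. A random potential.* Take $k_0\ge2$ such that $3\rho_{k_0}$ is less than the injectivity radius of $M$. For $k\ge k_0$, choose a $\rho_k$-net $Z_k\subset M$ with $O(\rho_k^{-n})$ points. Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $1$ on $(-\infty,4]$ and to $0$ on $[9,\infty)$. For $z\in Z_k$, put

$$b_{k,z}(x)=\chi\big(\operatorname{dist}(x,z)^2/\rho_k^2\big).$$

Let the $\omega_{k,z}$ be independent and uniformly distributed on $[0,1]$, and set

$$W=\sum_{k\ge k_0}\sigma_k\sum_{z\in Z_k}\omega_{k,z}\,b_{k,z}.$$

For each $q$, the $k$th term has $C^q$ norm at most $k^{-k}e^{C_qk}$. Hence the series converges in $C^\infty(M)$ uniformly in $\omega$, and its range is compact. Every neighborhood of $0$ contains $W$ with positive probability, since it suffices to make finitely many coefficients small.

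*Step 2. Test problems and ties.* Fix an integer $R\ge1$. Choose a $\delta_k$-net of $M$ with $O(\delta_k^{-n})$ points, and a $(\delta_k/T_k)$-net of the ball $\{|\theta|\le R\}$ with $O((T_k/\delta_k)^d)$ points.

A *test problem of level $(R,k)$* is specified by net points $y,y'\in M$ and $\theta'$. It consists in minimizing

$$\int_0^{T_k}\big(L_{\theta'}(\gamma,\dot\gamma)+V(\gamma)\big)\,dt$$

over the set $\Gamma$ of arcs satisfying

$$|\dot\gamma|\le R\ \text{ a.e.},\qquad\operatorname{dist}(\gamma(0),y)\le\delta_k,\qquad\operatorname{dist}(\gamma(T_k),y')\le\delta_k.$$

The set $\Gamma$ does not depend on $V$. We discard the problem if $\Gamma$ is empty.

In Steps 2 and 3, constants $C$ depend only on $M$, $d$ and $R$. The number of test problems is at most

$$e^{Ck}\delta_k^{-(K-1)}.\tag{4}$$

We say that $V$ has an *$\eta$-tie of level $(R,k)$* if some test problem has $\eta$-minimizers $\gamma_0,\dots,\gamma_K$ such that each $\gamma_j$, $j\ge1$, passes through a point at distance greater than $4\rho_k$ from the images of $\gamma_0,\dots,\gamma_{j-1}$.

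*Step 3. Ties are improbable.* We claim that, for every $V_0\in C^\infty(M)$,

$$\operatorname{Prob}\big(V_0+W\text{ has a }2k\delta_k\text{-tie of level }(R,k)\big)\le e^{Ck}k^{-k}.\tag{5}$$

Given a tie, choose for each $j\ge1$ a point $z_j\in Z_k$ within $\rho_k$ of the distinguished point of $\gamma_j$. The arcs $\gamma_0,\dots,\gamma_{j-1}$ stay at distance greater than $3\rho_k$ from $z_j$. In particular, $z_1,\dots,z_K$ are distinct. Put

$$B_j(\gamma)=\int_0^{T_k}b_{k,z_j}(\gamma(t))\,dt\in[0,T_k].$$

The arc $\gamma_j$ spends time at least $\rho_k/R$ within $2\rho_k$ of $z_j$. Therefore

$$B_j(\gamma_i)=0\quad(0\le i<j),\qquad B_j(\gamma_j)\ge\rho_k/R.\tag{6}$$

Thus $B(\gamma_0)=0$, and the matrix with rows $B(\gamma_1),\dots,B(\gamma_K)$ is triangular. Its determinant is at least $(\rho_k/R)^K$ and its norm is at most $KT_k$. Its least singular value is consequently at least $(\rho_k/R)^K(KT_k)^{1-K}$. It follows that (3) holds with

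$$s=\Big(\frac{\rho_k}{RKT_k}\Big)^K\ge e^{-Ck}.$$

Now fix a test problem and distinct points $z_1,\dots,z_K\in Z_k$. The existence of $2k\delta_k$-minimizers satisfying (6) is an open condition on the potential, so it defines a measurable event.

Condition on all coefficients except $\omega_{k,z_1},\dots,\omega_{k,z_K}$. The objective then has the form $A+\lambda\cdot B$, where $A$ is bounded on $\Gamma$ and $\lambda$ is uniformly distributed on $[0,\sigma_k]^K$. By Lemma 3 and Fubini's theorem, the event has probability at most $e^{Ck}(\delta_k/\sigma_k)^K$.

There are at most $e^{Ck}$ choices of $(z_1,\dots,z_K)$. Using (4), the probability in (5) is at most

$$e^{Ck}\,\delta_k^{-(K-1)}(\delta_k/\sigma_k)^K=e^{Ck}\sigma_k.$$

This proves (5).

*Step 4. The sets $\mathcal P$ and $\mathcal G$.* Let $\mathcal U_{R,k}$ be the interior of the set of potentials having no $k\delta_k$-tie of level $(R,k)$.

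If $\|V-V'\|_\infty<k\delta_k/(2T_k)$, then a $k\delta_k$-tie for $V'$ is a $2k\delta_k$-tie for $V$. Hence every potential without a $2k\delta_k$-tie belongs to $\mathcal U_{R,k}$. Define

$$\mathcal P=\bigcap_{R\ge1}\bigcup_{l\ge k_0}\bigcap_{k\ge l}\mathcal U_{R,k},\qquad\mathcal G=\bigcap_{R\ge1}\bigcap_{l\ge k_0}\bigcup_{k\ge l}\mathcal U_{R,k}.$$

The bounds in (5) are summable in $k$. By the Borel–Cantelli lemma, $V_0+W\in\mathcal P$ almost surely for every $V_0$. So $\mathcal P$ is prevalent, and it is dense by Step 1. The set $\mathcal G$ is a $G_\delta$ containing $\mathcal P$.

*Step 5. Orbits with nearly the same end points.* Let $V\in\mathcal G$ and $\theta\in\Theta$, and put $L=L_\theta+V$. Choose an integer $R\ge\max(1,|\theta|)$ bounding the speeds on $\mathcal A(L)$. From now on, constants may depend on $V$ and $\theta$. Let $k$ be large, with $V\in\mathcal U_{R,k}$.

Choose a net point $\theta'$ within $\delta_k/T_k$ of $\theta$. For net points $y,y'\in M$, consider the corresponding test problem and put

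$$O(y,y')=O_{T_k}(L)\cap\Gamma.$$

These $O(\delta_k^{-2n})$ sets cover $O_{T_k}(L)$.

By Lemma 1, every $\gamma\in\Gamma$ satisfies

$$\int_0^{T_k}L(\gamma,\dot\gamma)\,dt\ge\varphi_L(\gamma(T_k))-\varphi_L(\gamma(0))-c(L)T_k,$$

with equality on $O(y,y')$. The right side varies by at most $4\delta_k\operatorname{Lip}(\varphi_L)$ over $\Gamma$. Replacing $\theta$ by $\theta'$ changes the integral by at most $C\delta_k$, uniformly on $\Gamma$. Therefore, for large $k$, every member of $O(y,y')$ is a $k\delta_k$-minimizer of the test problem.

If $O(y,y')$ is nonempty, select any member $\gamma_0$. Continue to select members as long as one has a point at distance greater than $4\rho_k$ from the images already selected. Since $V$ has no $k\delta_k$-tie, this stops after at most $K$ selections. Thus every point of every member of $O(y,y')$ lies within $4\rho_k$ of one of at most $K$ selected orbit segments $\gamma_i$.

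*Step 6. Counting the orbits.* Let $Y$ consist of the points $\gamma_i(q/k^2)$, $q=0,\dots,k^4$, on the selected segments. Then $|Y|\le K(k^4+1)$. With $\Lambda$ as in (1), divide $[0,T_k]$ into at most $2\Lambda k+1$ blocks of length at most $k/(2\Lambda)$.

Let $\gamma\in O(y,y')$, and let $t_0$ be the start of a block. There are $i$ and $t_1$ with $\operatorname{dist}(\gamma(t_0),\gamma_i(t_1))\le4\rho_k$. Rounding $t_1$ to a multiple of $k^{-2}$ gives a point $z\in Y$. The points $\gamma_i(t_1)$ and $z$ lie on one orbit of speed at most $R$, at times differing by at most $k^{-2}$. So (1) gives, throughout the block,

$$\operatorname{dist}\big(\gamma(t_0+t),\psi_tz\big)\le4\Lambda\,2^{-k}e^{k/2}+\frac R{k^2}\le\frac1{2k}.$$

The last inequality holds for large $k$ because $\sqrt e<2$.

Label each block of $\gamma$ by such a point $z$. Two members of $O(y,y')$ with the same labels are at uniform distance at most $1/k$. Summing over $y,y'$, we obtain

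$$N\big(O_{k^2}(L),1/k\big)\le C\delta_k^{-2n}\big(K(k^4+1)\big)^{2\Lambda k+1}\le k^{C'k}.\tag{7}$$

For $V\in\mathcal G$, this holds for infinitely many $k$. Since the limit in (2) exists, it is zero for every $r>0$. This proves I. For $V\in\mathcal P$, (7) holds for all large $k$, and taking $k=\lceil\sqrt T\rceil$ proves II. □

**Remark 2.** Take $L_\theta=L-\sum_j\theta_j\zeta_j(x)w$, where $L$ is Tonelli and the closed one-forms $\zeta_j$ represent a basis of $H^1(M,\mathbb R)$. Theorem 4 shows that, for a generic $V\in C^\infty(M)$, the Aubry sets of $L+V$ have zero topological entropy in *every* cohomology class. In particular, all of Mather's minimizing measures for $L+V$ have zero entropy.

Efficient arcs on a finite horizon need not lie in an Aubry set. The next lemma handles this.

**Lemma 4.** *Let $L$ be Tonelli, with $L\ge a'|w|^2-b'$ for some $a'>0$, and suppose that $\operatorname{ent}(L)=0$. Let $T_j\to\infty$, and let $S_j$ be nonempty sets of arcs on $[0,T_j]$ such that*

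$$\sup_{x\in S_j}\int_0^{T_j}e_L(x,\dot x)\,dt=o(T_j).$$

*Then $\log N(S_j,r)=o(T_j)$ for every $r>0$.*

**Proof.** Fix $r,\kappa>0$. Choose $\ell\ge1$ with $N(O_\ell(L),r/2)\le e^{\kappa\ell}$.

There is $\eta>0$ such that every arc on $[0,\ell]$ with $\int e_L\,dt<\eta$ lies within $r/4$ of a member of $O_\ell(L)$. Indeed, a sequence of arcs with $\int e_L\,dt\to0$ has bounded $\int|\dot x|^2dt$, and hence a uniformly convergent subsequence. By Tonelli's lower semicontinuity theorem, the limit has $\int e_L\,dt=0$. By Lemma 1 and uniqueness for Lipschitz differential equations, it belongs to $O_\ell(L)$.

Divide $[0,T_j]$ into blocks of length $\ell$ and at most one shorter block. For $x\in S_j$, call a block *bad* if it is the shorter block or if $\int e_L\,dt\ge\eta$ on it. Uniformly on $S_j$, there are $o(T_j)$ bad blocks. Their positions can therefore be chosen in $e^{o(T_j)}$ ways. Once the positions are fixed, the restrictions to the other blocks are covered by $e^{\kappa T_j}$ sets of diameter at most $r$.

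For a bad block $J$, put $Q_J=1+\lfloor\int_J|\dot x|^2dt\rfloor$. Since $|w|^2\le C(1+e_L)$, there are integers $D_j=o(T_j)$ such that

$$\sum_{J\text{ bad}}Q_J\le D_j\qquad\text{for all }x\in S_j.$$

There are at most $2^{D_j}$ finite sequences of positive integers with sum at most $D_j$.

On $J$ we have $\operatorname{dist}(x(t),x(t'))\le\sqrt{Q_J|t-t'|}$. Fix a finite partition of $M$ into sets of diameter at most $r/2$, and record the set containing $x$ at the times of a grid of mesh $r^2/(16Q_J)$. For given $Q_J$, this covers the restrictions to $J$ by $e^{C'Q_J}$ sets of diameter at most $r$, where $C'$ depends only on $M$, $r$ and $\ell$.

Multiplying these bounds gives

$$N(S_j,r)\le e^{o(T_j)}\,e^{\kappa T_j}\,2^{D_j}e^{C'D_j}=e^{\kappa T_j+o(T_j)}.$$

Since $\kappa$ was arbitrary, the result follows. □

**Theorem 5 (Zero Entropy of the Efficient Set).** *Let $f,g,h$ satisfy assumptions I–III of Section 2. There is a prevalent dense $G_\delta$ set $\mathcal G\subset C^\infty(M)$ such that, if $V\in\mathcal G$ and every $f^i$ is replaced by $f^i+V$, then:*

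I. *Every weakly efficient solution of (LFVP) is an invariant measure of zero entropy for the Euler–Lagrange flow of some $L_{\tau,v,\mu}+V$.*

II. *For every $r>0$,*

$$\lim_{\varepsilon\downarrow0}\ \limsup_{T\to\infty}\frac1T\log N\big(E(T,\varepsilon),r\big)=0.$$

*In particular, the efficient solutions of (FVP), for all end points together, are covered by $e^{o(T)}$ sets of diameter at most $r$.*

**Proof.** Apply Theorem 4 to the family $L_{\tau,v,\mu}$, with $\theta=(\tau,v,\mu)\in\mathbb R^{2p+m}$. When $\sum_i\tau_i=1$, adding $V$ to every $f^i$ changes $L_{\tau,v,\mu}$ into $L_{\tau,v,\mu}+V$. Fix $V\in\mathcal G$ and absorb it into $f$. Every Lagrangian supplied by Lemma 2 now has $\operatorname{ent}(L)=0$.

I. This follows from Theorem 2, since the entropy of an invariant measure is at most the topological entropy.

II. We first construct comparison arcs. Let $y$ be a loop with $\int h\,dt<0$. Join $\alpha$ to $y$ by a shortest geodesic in unit time, follow $y$ periodically for time $T-2$, and join the end point to $\beta$ in the same way. For large $T$ this arc is feasible, and its objective vector tends to $\Phi(y)$. Both statements are uniform in $\alpha,\beta$.

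Apply this to a Slater loop. For large $T$ and $\varepsilon\le1$, each $x\in E(T,\varepsilon)$ has at least one objective bounded above by a fixed constant. Assumption I then gives $\int_0^T|\dot x|^2dt\le CT$. Consequently, all the vectors $\Phi(x)$ lie in a fixed bounded subset of $\mathbb R^p$.

The sets $E(T,\varepsilon)$ increase with $\varepsilon$ and are nonempty for $\varepsilon>0$ and large $T$. So, if II fails, there are $r,\kappa>0$, $\varepsilon_j\to0$ and $T_j\to\infty$ with

$$N(E(T_j,\varepsilon_j),r)\ge e^{\kappa T_j}.$$

Cover the bounded set of objective vectors by $O(T_j^p)$ cubes of side $1/T_j$. For one of these cubes, the set $S_j$ of arcs in $E(T_j,\varepsilon_j)$ whose objective vector lies in it satisfies

$$\log N(S_j,r)\ge\kappa T_j-O(\log T_j).\tag{8}$$

After passing to a subsequence, the chosen cubes converge to a point $v$.

No loop $y$ satisfies both $\Phi(y)<v$ and $\int h\,dt<0$. Otherwise its comparison arcs would contradict the $\varepsilon_j$-efficiency of the members of $S_j$ for large $j$. Lemma 2 therefore gives $L=L_{\tau,v,\mu}$ with $c(L)\le0$. For $x\in S_j$,

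$$
\begin{aligned}
\int_0^{T_j}e_L\,dt={}&\sum_i\tau_i\big(\Phi_i(x)-v_i\big)\int_0^{T_j}g^i\,dt+\mu^T\int_0^{T_j}h\,dt\\
&+c(L)T_j-\varphi_L(x(T_j))+\varphi_L(x(0)).
\end{aligned}
$$

The first term is $o(T_j)$ uniformly on $S_j$, the next two are nonpositive, and the last two are bounded. Lemma 4 yields $\log N(S_j,r)=o(T_j)$, which contradicts (8). □

We conclude with three examples. In each, $g^i\equiv1$ and there are no integral constraints.

**Example 1 (Genericity is needed).** We use a construction due to Mañé. Let $X$ be a smooth vector field whose flow has positive topological entropy, and put $f^i=1+\frac12|w-X(x)|^2$. Each orbit segment of $X$ minimizes every objective for its own end points. Hence $N(E(T,0),r)$ grows exponentially for small $r$.

**Example 2 (Zero entropy cannot be replaced by periodicity).** On $M=\mathbb R^2/\mathbb Z^2$, let

$$f^i=1+\tfrac12|w|^2-w_i+V(x),\qquad i=1,2,\tag{9}$$

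where $V$ is any potential with $\|V\|_\infty\le1/100$. For $\tau=(s,1-s)$ with $\frac14\le s\le\frac34$, the Lagrangian $\tau^Tf$ equals $\frac12|w-\tau|^2+V$ up to a constant.

By Lemma 1, the closed measures minimizing $\int\tau^Tf\,d\nu$ are the invariant probability measures on $\mathcal A(\tau^Tf)$. They are efficient because $\tau>0$. Comparison with Lebesgue measure on the graph $w=\tau$ gives $\int|w-\tau|^2d\nu\le4\|V\|_\infty$. So their rotation vectors $\int w\,d\nu$ lie within $1/5$ of $\tau$.

The rotation vectors of the invariant measures of a flow on the two-torus lie on one line through the origin [8]. Applied to $\psi_t$, this shows that all minimizing measures for a given $s$ have the same rotation direction. By Remark 1, this direction has a closed graph as a function of $s$, and hence is continuous. It lies on opposite sides of the diagonal at $s=\frac14$ and $s=\frac34$.

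For some $s$ the direction therefore has irrational slope. The corresponding Aubry set contains no rest point or periodic orbit. Thus every such $V$ admits a nonperiodic ergodic efficient measure.

**Example 3 (Pointwise constraints can make complexity persist).** Keep (9), and impose

$$\sin^2(\pi x_1)\sin^2(\pi x_2)\le0$$

at every time. This confines the state to two circles meeting at $0$. Let $\alpha=\beta=0$, and let $T$ be a multiple of $4$.

Spending time $T/2$ on each circle, with speed $1/2$ in the positive direction, makes both objectives at most $\frac78+\frac1{100}$. Among feasible arcs satisfying these two bounds, the direct method gives one minimizing the sum of the objectives. This arc is efficient. By (9), it satisfies $\int_0^T\dot x_i\,dt\ge T/10$ for $i=1,2$. So it makes at least $q=\lfloor T/10\rfloor$ positive turns from $0$ to $0$ around each circle.

Move $q$ turns of each kind to the beginning of the arc, in any order. The objectives do not change. We obtain $\binom{2q}{q}$ efficient arcs in different homotopy classes, since the fundamental group of the union of the two circles is free. Loops in this union that are based at $0$ and are sufficiently close in the uniform distance are homotopic. Hence, for small $r$, the covering number of the efficient set grows exponentially for every $V$ with $\|V\|_\infty\le1/100$.

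## References

1. *Duality for multiobjective fractional variational problems with generalized invexity* (the paper from which the present work starts).
2. R. Beier and B. Vöcking, *Typical properties of winners and losers in discrete optimization*, SIAM J. Comput. **35** (2006), 855–881.
3. P. Bernard and G. Contreras, *A generic property of families of Lagrangian systems*, Ann. of Math. **167** (2008), 1099–1108.
4. J. Bochi and Y. Zhang, *Ergodic optimization of prevalent super-continuous functions*, Int. Math. Res. Not. (2016), 5988–6017.
5. G. Contreras, *Ground states are generically a periodic orbit*, Invent. Math. **205** (2016), 383–412.
6. G. Contreras, *Generic Mañé sets*, preprint (2014).
7. A. Fathi and A. Siconolfi, *Existence of $C^1$ critical subsolutions of the Hamilton–Jacobi equation*, Invent. Math. **155** (2004), 363–388.
8. J. Franks and M. Misiurewicz, *Rotation sets of toral flows*, Proc. Amer. Math. Soc. **109** (1990), 243–249.
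9. R. Gao and W. Shen, *Low complexity of optimizing measures over an expanding circle map*, preprint (2022).
10. B. R. Hunt, T. Sauer and J. A. Yorke, *Prevalence: a translation-invariant "almost every" on infinite-dimensional spaces*, Bull. Amer. Math. Soc. **27** (1992), 217–238.
11. R. Mañé, *Generic properties and problems of minimizing measures of Lagrangian systems*, Nonlinearity **9** (1996), 273–310.
12. J. N. Mather, *Action minimizing invariant measures for positive definite Lagrangian systems*, Math. Z. **207** (1991), 169–207.
13. I. D. Morris, *Maximizing measures of generic Hölder functions have zero entropy*, Nonlinearity **21** (2008), 993–1000.
14. H. Röglin and S.-H. Teng, *Smoothed analysis of multiobjective optimization*, Proc. 50th IEEE Symposium on Foundations of Computer Science (2009), 681–690.
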